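# Optimal Rates for Distributed Private Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning without a trusted server requires every client to privatize its own messages. For smooth non-convex problems without bounded gradients, the best known guarantee is that of DP-$\alpha$-NormEC (Shulgin, 2026). It gives a gradient norm of order $A^{1/2}\log^{1/4}(1/\delta)$, where $A=\sqrt{d/(n\varepsilon^2)}$, provided that the server already knows the initial gradient. We improve this theorem and determine the optimal rate. Our method has pure local privacy, initializes privately, and collects at most $n$ bits in total. Its leading error term has no logarithm, scales with the Hessian dissimilarity rather than the largest smoothness constant, and improves from $A^{1/2}$ to $A^{2/3}$ under bounded heterogeneity. We prove that both rates are optimal up to constants among all fully interactive locally private protocols when $d\gtrsim\log n$.

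## 1 Introduction

We study $n$ clients that seek a stationary point of
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
under local differential privacy (LDP). Privacy requires bounded messages, but the local gradients can be unbounded and very different from each other.

Shulgin (2026, Chapter 5), based on Shulgin, Khirirat and Richtárik (2025), handles this difficulty with smoothed normalization and error compensation. Suppose that every $f_i$ is $L_{\max}$-smooth and $f(x^0)-\inf f\le\Delta$. The main theorem of that chapter states that the $(\varepsilon,\delta)$-private method DP-$\alpha$-NormEC satisfies
$$\min_k\mathbb E\|\nabla f(x^k)\|=\mathcal O\left(\sqrt{L_{\max}\Delta}\,\Big(\frac{d\log(1/\delta)}{n\varepsilon^2}\Big)^{1/4}\right).\tag{1}$$
The server must start with an estimate of $\nabla f(x^0)$ that already has the target accuracy, and this estimate is not charged to the privacy budget. We ask what a private initialization costs, whether $L_{\max}$ is the right constant, and whether the exponent can be improved.

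### 1.1 Contributions

Let $H\le 2L_{\max}$ bound the Hessian dissimilarity. Let $\zeta_0$ bound the gradient heterogeneity at $x^0$, and let $\zeta\le\infty$ bound it everywhere. Define
$$A=\sqrt{\frac{d}{n\min\{\varepsilon,\varepsilon^2\}}},\qquad \mathcal R=\min\left\{\sqrt{H\Delta A},\ (\zeta H\Delta A^2)^{1/3}\right\}.$$

- **A stronger utility guarantee.** In Section 3 we give an $(\varepsilon,0)$-LDP method with error $\mathcal O(\zeta_0A+\mathcal R)$, up to a term of order $A\sqrt{\log(e/A)}$. It needs no information about $\nabla f(x^0)$ beyond the problem constants.
- **Matching lower bounds.** In Section 4 we show that both terms are necessary. The bounds allow arbitrary interaction and arbitrary computations on the local losses. To our knowledge, they are the first LDP lower bounds for this problem that exceed the order $A$.

| Result | Gradient norm ($\varepsilon\le1$, $A\le1$) | Privacy | Condition |
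|---|---|---|---|
| Islamov et al. (2025) | $\tilde{\mathcal O}(A^{1/3})$ | $(\varepsilon,\delta)$ | bounded initial gradients |
| Shulgin (2026) | $\mathcal O(A^{1/2}\log^{1/4}(1/\delta))$ | $(\varepsilon,\delta)$ | initial gradient given |
| Lowy et al. (2023) | $\tilde{\mathcal O}(A^{2/3})$ | $(\varepsilon,\delta)$ | bounded gradients |
| **This work** | $\Theta(A^{1/2})$ | $(\varepsilon,0)$ | bounded initial heterogeneity |
| **This work** | $\Theta(A^{2/3})$ | $(\varepsilon,0)$ | bounded heterogeneity |

*Table 1: Rates with problem constants suppressed. Our lower bounds also hold for $\delta\le1/(100n)$.*

### 1.2 Related work

**Private methods without bounded gradients.** Islamov et al. (2025, 2026) combine clipping, momentum and error feedback. They allow stochastic gradients, which we do not consider. The first of these papers leaves the tightness of its bound open.

**Private variance reduction.** Privatizing the gradient differences of SPIDER (Fang et al., 2018) gives the exponent $2/3$ for Lipschitz losses. This is known with a trusted server (Arora et al., 2023; Murata and Suzuki, 2023) and without one (Lowy et al., 2023). The lower bounds of Arora et al. and Lowy et al. use convex losses and have exponent $1$, and both papers leave the gap open. We close it in the local model, which is the model of Lowy et al. with one record per client.

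Our method uses the SPIDER estimator. We combine it with repeated recentering (Biswas et al., 2020) and a one-bit form of the randomizer of Duchi et al. (2018). The dissimilarity assumption is standard in non-private federated optimization (Khaled and Jin, 2023).

**Lower bounds.** Hidden paths and chains underlie oracle lower bounds for stationarity (Vavasis, 1993; Carmon et al., 2020; Arjevani et al., 2023). Those bounds do not apply here, since a client sees its entire loss. Pointer chasing was used in local privacy by Joseph et al. (2019). Our Lemma B.1 follows known arguments for interactive estimation (Braverman et al., 2016; Duchi and Rogers, 2019; Acharya et al., 2023). The new ingredients are a smooth objective whose path is hidden from the clients themselves, and a proof that the privacy costs of its links add up.

### 1.3 Notation

Norms are Euclidean or operator norms. We write $\operatorname{clip}_\tau(v)=v\min\{1,\tau/\|v\|\}$ and set $0/0=0$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

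## 2 Preliminaries

**Assumption 2.1.** For known constants $\Delta>0$, $0<H\le L$, $\zeta\in(0,\infty]$ and finite $\zeta_0\in[0,\zeta]$:

1. $\nabla f$ is $L$-Lipschitz and $f(x^0)-\inf f\le\Delta$.
2. Each $\nabla f_i-\nabla f$ is $H$-Lipschitz.
3. Each $\|\nabla f_i-\nabla f\|$ is at most $\zeta_0$ at $x^0$, and at most $\zeta$ everywhere.

The setting of (1) is covered by $L=H=2L_{\max}$ and $\zeta=\infty$. Item 1 implies $\|\nabla f(x^0)\|\le\sqrt{2L\Delta}$.

**Definition 2.2.** A *protocol* uses public randomness and runs for an arbitrary but bounded number of steps. At each step, the public randomness and the transcript select a client. That client appends a symbol from a finite alphabet, with a law depending on its loss and on the public information. The output $\hat x$ is a function of the public information.

The protocol is $(\varepsilon,\delta)$-*LDP* if the following holds for every value of the public randomness, every client, and every adversary supplying all other messages. For any two losses of that client, the transcript laws satisfy $\Pi(S)\le e^\varepsilon\Pi'(S)+\delta$ for all events $S$.

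## 3 AnchorGD

The server keeps an estimate $g$ of the gradient at an anchor point $y$, and a correction $h\approx\nabla f(x^k)-\nabla f(y)$. Near the anchor, all clients nearly agree on the correction, so $h$ is cheap to maintain. Noise accumulates only when the anchor moves, and the frequency of these moves is set by $H$.

We describe the method for $\varepsilon\le1$. For $\varepsilon>1$, each client acts as $\lceil\varepsilon\rceil$ clients with budget $\varepsilon/\lceil\varepsilon\rceil$ each. Below, $\phi_i$ is a vector that client $i$ can compute.

**One-bit query with radius $\tau$.** The server draws a uniform client $i$ and $w\sim\mathcal N(0,I_d)$. Let $J_i$ count the earlier queries to this client, and put $\eta=\tanh(\varepsilon2^{-J_i-2})$. The client computes $v=\operatorname{clip}_\tau(\phi_i)$ and sends $b\in\{\pm1\}$ with mean $\eta\frac{\|v\|}{\tau}\operatorname{sign}\langle w,v\rangle$. The server forms the estimate $\sqrt{\pi/2}\,\tau bw/\eta$. If $W=\frac1n\sum_i4^{J_i}$ ever exceeds $41$, the whole method aborts and returns $x^0$.

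**$\mathrm{Mean}(\phi_i,\tau,\sigma)$** averages the estimates from $\lceil2400\,d\tau^2/(\varepsilon\sigma)^2\rceil$ queries.

**$\mathrm{Refine}(\phi_i,h,R)$** computes $B$ copies of $h+\mathrm{Mean}(\phi_i-h,3R,R/12)$. It returns a copy that is within $2R/3$ of more than half of the copies, or $h$ if there is none.

**Algorithm 1 (AnchorGD).** The input is a target accuracy $\rho$. If $\rho^2\ge L\Delta$, return $x^0$. Otherwise set
$$K=\Big\lceil\frac{L\Delta}{\rho^2}\Big\rceil,\quad q=\Big\lfloor\frac LH\Big\rfloor,\quad N=\Big\lfloor\frac Kq\Big\rfloor,\quad E=\min\Big\{N+1,\Big\lceil\frac\zeta\rho\Big\rceil\Big\},\quad B=\lceil\log_2(3K^2)\rceil .$$
Lines marked $(*)$ are executed only if $E\le N$.

1. Set $y\gets x^0$, $h\gets0$ and $g\gets\mathrm{Mean}(\nabla f_i(x^0),\ \zeta_0+\sqrt{2L\Delta},\ \rho)$.
2. $(*)$ Set $p\gets0$. For $j=\lceil\log_2K\rceil,\dots,0$, set $p\gets\mathrm{Refine}(\nabla f_i(x^0),p,2^jE\rho)$.
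3. For $k=1,\dots,K$:
   - (a) Set $x^k=x^{k-1}-\frac\rho L\frac{g+h}{\|g+h\|}$.
   - (b) Set $h\gets\mathrm{Refine}(\nabla f_i(x^k)-\nabla f_i(y),h,\rho)$.
   - (c) $(*)$ Set $p\gets\mathrm{Refine}(\nabla f_i(x^k),p,E\rho)$.
   - (d) If $qE$ divides $k$, set $g\gets p+\mathrm{Mean}(\nabla f_i(x^k)-p,\ 2E\rho,\ \rho)$.
   - (e) Otherwise, if $q$ divides $k$, set $g\gets g+h+\mathrm{Mean}(\nabla f_i(x^k)-\nabla f_i(y)-h,\ 2\rho,\ \rho/\sqrt E)$.
   - (f) If $q$ divides $k$, set $y\gets x^k$ and $h\gets0$.
4. Return $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$.

**Theorem 3.1 (Upper bound).** Let Assumption 2.1 hold and $A\le1$. For a sufficiently large absolute constant $C_1$, set
$$\rho=C_1\Big(\zeta_0A+\mathcal R+A\sqrt{L\Delta\log(e/A)}\Big).$$
Then Algorithm 1 is $(\varepsilon,0)$-LDP, the clients send at most $n\lceil\varepsilon\rceil$ bits in total, and $\mathbb E\|\nabla f(\hat x)\|\le C\rho$.

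The proof is in Appendix A.

**Comparison to DP-$\alpha$-NormEC.** If the server is given $\nabla f(x^0)$ up to error $\rho$, line 1 needs no queries and the term $\zeta_0A$ can be dropped. Taking $L=H=2L_{\max}$, $\zeta=\infty$ and $\varepsilon\le1$ then gives (1) with $\delta=0$ and without the logarithm. The gain is polynomial when the clients are similar. For example, if $H\le LA$, the rate improves from $A^{1/2}$ to $A\sqrt{\log(e/A)}$.

**Comparison to private SPIDER.** For finite $\zeta$ we obtain the exponent $2/3$ with $\zeta$ in place of a Lipschitz constant and $H$ in place of $L_{\max}$. The gradients themselves may be unbounded.

## 4 Lower bounds

**Theorem 4.1 (Lower bound).** Let $\varepsilon\le1$, $\delta\le1/(100n)$, $d\ge C\log n$ and $A\le c$. Fix an $(\varepsilon,\delta)$-LDP protocol.

(i) If $\zeta\ge\sqrt{H\Delta}$, some instance satisfying Assumption 2.1 has
$$\mathbb E\|\nabla f(\hat x)\|\ge c\,\mathcal R .$$
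In this instance every $f_i$ is $H/2$-smooth and $\zeta/2$-Lipschitz. Near $x^0$, all the $f_i$ equal one fixed function that does not depend on the protocol.

(ii) Some instance satisfying Assumption 2.1 has
$$\mathbb E\|\nabla f(\hat x)\|\ge c\min\{\zeta_0A,\sqrt{L\Delta}\}.$$

The proof is in Appendix B. By part (i), the exponent in (1) is optimal in the worst case even if all initial gradients are public, and the exponent $2/3$ is optimal even for bounded gradients. By part (ii), a bound like (1), which does not involve $\zeta_0$, is impossible when the initialization must also be locally private.

**Corollary 4.2 (Minimax rate).** Under the conditions of Theorem 4.1(i), suppose that $H\ge LA^{2/3}\log(e/A)$, which includes the case $H=L$. Then
$$\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\hat x)\|=\Theta\left(\min\big\{\sqrt{L\Delta},\ \zeta_0A+\mathcal R\big\}\right).$$

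*Proof.* We have $A\sqrt{L\Delta\log(e/A)}\le\sqrt{H\Delta}\,A^{2/3}\le\mathcal R\le\sqrt{L\Delta}$. Combine the two theorems with the trivial output $x^0$. ∎

## 5 Conclusion

We determined the minimax rate for locally private stationarity, with and without bounded heterogeneity. Pure privacy and one bit per client on average are enough to attain it. Our bounds do not settle the regime $\zeta\ll\sqrt{H\Delta}$, very small ratios $H/L$, dimensions $d\ll\log n$, or budgets $\varepsilon\gg1$. They also do not settle the corresponding question with a trusted server.

## Appendix A. Proof of Theorem 3.1

Splitting clients preserves privacy by composition and changes $A$ by a factor of at most $\sqrt2$. We may therefore assume $\varepsilon\le1$. We may also assume $\rho^2<L\Delta$, since otherwise $x^0$ is accurate enough. Write $\bar\phi=\frac1n\sum_i\phi_i$.

**Step 1) Privacy.** The two values of a bit have probabilities in $[\frac{1-\eta}2,\frac{1+\eta}2]$, and $\frac{1+\eta}{1-\eta}=\exp(\varepsilon2^{-J_i-1})$. The product of these ratios over all bits of one client is at most $e^\varepsilon$.

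**Step 2) Count the queries.** There are at most $3K$ calls to Refine, each using at most $CBd/\varepsilon^2$ queries. Line (e) runs at most $N$ times at cost $CEd/\varepsilon^2$. Line (d) runs at most $N/E$ times at cost $CE^2d/\varepsilon^2$. Moreover,
$$K\le\frac{2L\Delta}{\rho^2},\qquad N\le\frac{4H\Delta}{\rho^2},\qquad NE\le K+\min\Big\{N^2,\frac{N\zeta}\rho\Big\}.$$
Including line 1, the number of queries is at most
$$CnA^2\left[\frac{\zeta_0^2}{\rho^2}+\frac{L\Delta}{\rho^2}\log\frac{eL\Delta}{\rho^2}+\min\Big\{\frac{H^2\Delta^2}{\rho^4},\frac{\zeta H\Delta}{\rho^3}\Big\}\right].$$
This is at most $n$ when $C_1$ is large.

**Step 3) Bound the abort probability.** The weight $W$ never decreases. After $n$ uniform draws, $\mathbb E4^{J_i}=(1+3/n)^n\le e^3$ and $\mathbb E16^{J_i}\le e^{15}$. For $i\ne l$,
$$\mathbb E4^{J_i+J_l}=(1+6/n)^n\le(\mathbb E4^{J_i})^2 .$$
Hence $\operatorname{Var}W\le e^{15}/n$. By Chebyshev's inequality, the method aborts with probability at most $C/n$.

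**Step 4) Analyze the subroutines.** Suppose that $W\le41$ and all $\|\phi_i\|\le\tau$. We have $\mathbb E[w\operatorname{sign}\langle w,v\rangle]=\sqrt{2/\pi}\,v/\|v\|$ and $\eta\ge\varepsilon2^{-J_i}/6$. So one estimate has conditional mean $\bar\phi$, and its conditional second moment is at most
$$18\pi Wd\tau^2/\varepsilon^2\le2400\,d\tau^2/\varepsilon^2.$$

We analyze an *ideal run* with two changes. Instead of aborting, it replaces every later estimate by its conditional mean. It also replaces any output of Refine that is farther than $R$ from $\bar\phi$ by $\bar\phi$. In this run, Mean is conditionally unbiased with mean squared error at most $\sigma^2$ whenever no vector is clipped.

Call an input to Refine *valid* if $\max_i\|\phi_i-\bar\phi\|\le R$ and $\|h-\bar\phi\|\le2R$. For a valid input nothing is clipped, and each copy is farther than $R/3$ from $\bar\phi$ with conditional probability at most $1/16$. At least half of the copies are that far with probability at most $2^B16^{-B/2}=2^{-B}$. Otherwise a copy is selected, and it is within $2R/3$ of an accurate copy. A valid call therefore needs replacement with probability at most $2^{-B}$.

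**Step 5) All inputs in the ideal run are valid.** In line (b), $\|x^k-y\|\le q\rho/L$, so the vectors are within $Hq\rho/L\le\rho$ of their mean. The old error of $h$ is at most $\rho$, and the step changes $\nabla f$ by at most $\rho$.

The starred lines run only when $\zeta\le E\rho$. The initial error of $p$ is at most $\sqrt{2L\Delta}\le2K\rho$, and the radius halves at each call in line 2. In line (c), the incoming error is at most $E\rho+\rho$.

Thus every call is valid. The resulting bounds on the errors of $h$ and $p$ show that nothing is clipped in lines (d) and (e). Nothing is clipped in line 1 either.

**Step 6) Derive the convergence bound.** The error $g-\nabla f(y)$ is a sum of martingale differences. One comes from the latest execution of line 1 or (d) and has second moment at most $\rho^2$. At most $E-1$ come from line (e), each with second moment at most $\rho^2/E$. Hence the error $e^k$ of $g+h$ at $x^k$ satisfies $\mathbb E\|e^k\|\le(1+\sqrt2)\rho$.

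With $\gamma=\rho/L$, smoothness gives
$$f(x^{k+1})\le f(x^k)-\gamma\|\nabla f(x^k)\|+2\gamma\|e^k\|+L\gamma^2/2.$$
Summing over $k$, the ideal run satisfies
$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\gamma K}+2(1+\sqrt2)\rho+\frac\rho2\le7\rho.$$

The real and ideal runs agree unless there is an abort or a replacement. An abort contributes at most $C\sqrt{L\Delta}/n\le C\rho$. A replacement has probability at most $3K2^{-B}\le1/K$, and always $\|\nabla f(\hat x)\|\le\sqrt{2L\Delta}+K\rho\le3K\rho$. It therefore contributes at most $3\rho$. ∎

## Appendix B. Proof of Theorem 4.1

**Proof outline.** We build an objective whose only nearly stationary points lie at the end of a hidden path with $T$ links. Each client holds a noisy copy of every link, with signal strength $\beta$, among exponentially many decoys. Learning one link takes about $d/(\beta\varepsilon)^2$ clients, and the decoys force the links to be learned in order.

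Put $m=d-1$ and $a=10^{-6}$. Fix an integer $T$ with $T_0\le T\le A^{-2/3}$, and set
$$\beta=c_0\sqrt T A,\qquad M=\lceil e^{4am}\rceil,\qquad\Lambda=e^{am}.$$
We choose $c_0\le1$ small, then $T_0$ large, and then the constants of the theorem. In particular, $T\le n$ and $\beta\le1/T\le a/2$. For $u\in\{\pm1\}^m$, let $u^j$ denote $u$ with coordinate $j$ flipped.

### B.1 Private transcripts

Each loss will be determined by a datum $z$ from a finite set. We bound probabilities over random instances, so we may fix the public randomness.

Lyu (2022, Theorem 3) proves the following. If two interactive systems $\mathcal M^0,\mathcal M^1$ with finite alphabets are $(\varepsilon,\delta)$-indistinguishable for every adversary, then there are systems $\mathcal E^b,\mathcal N^b$ such that
$$\mathcal M^b=\delta\,\mathcal E^b+(1-\delta)\frac{e^\varepsilon\mathcal N^b+\mathcal N^{1-b}}{1+e^\varepsilon},\qquad b\in\{0,1\}.$$
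Let $\mathcal M^0$ be a client holding a fixed reference datum, and let $\mathcal M^1$ be the same client holding $z$. Replace $\mathcal E^1$ by $\mathcal E^0$. The new system gives every transcript a probability within a factor $e^\varepsilon$ of that under $\mathcal M^0$. Doing this for all clients and all $z$ changes the transcript law by at most $n\delta\le0.01$ in total variation. We therefore work with a $(2\varepsilon,0)$-LDP protocol and restore this $0.01$ at the end.

Let $q_i^k(z)$ be the product of the probabilities of the symbols sent by client $i$ in the first $k$ steps, when it holds $z$. Write $Pq=\mathbb E_{z\sim P}\,q(z)$. If the data are i.i.d. from $P$, the transcript law $\Pi_P$ gives the prefix probability $\prod_iPq_i^k$.

Privacy gives $q_i^k(z)\le e^{2\varepsilon}q_i^k(z')$. We discard impossible transcripts, let $P^0$ be the uniform law of a datum, and put
$$r_i^k=q_i^k/P^0q_i^k\in[e^{-2\varepsilon},e^{2\varepsilon}].$$
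For a stopping time $\sigma$, the symbols $\mathrm{KL}_\sigma$ and $\mathrm{TV}_\sigma$ refer to the transcript stopped at $\sigma$.

**Lemma B.1.** For any laws $P,P'$,
$$\mathrm{KL}_\sigma(\Pi_P\|\Pi_{P'})\le C\sum_i\mathbb E_{\Pi_P}(P'r_i^\sigma-Pr_i^\sigma)^2.\tag{2}$$
Suppose further that $P_u$ first draws $Y\in\{\pm1\}^m$ with independent coordinates and mean $\beta u$, where $\beta\le1/2$, and then draws $z$ from a law depending only on $Y$. Then
$$\sum_j\mathrm{KL}_\sigma(\Pi_{P_u}\|\Pi_{P_{u^j}})\le C\beta^2\sum_i\mathbb E_{\Pi_{P_u}}\operatorname{Var}_{P_u}\big(\mathbb E_{P_u}[r_i^\sigma\mid Y]\big).\tag{3}$$

*Proof.* Let $X_i=P'r_i^\sigma/Pr_i^\sigma\in[e^{-2},e^2]$. The divergence equals $\sum_i\mathbb E_{\Pi_P}[-\log X_i]$. Multiplying $\Pi_P$ by $X_i$ gives the stopped law in which only client $i$ uses $P'$, so $\mathbb E_{\Pi_P}X_i=1$. Now (2) follows from $-\log x\le1-x+C(x-1)^2$ on $[e^{-2},e^2]$.

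Flipping $u_j$ multiplies the law of $Y$ by $1+s_j(Y_j)$. The functions $s_j$ are centered and orthogonal, with second moment $4\beta^2/(1-\beta^2)$. Since $P_{u^j}r-P_ur=\mathbb E_{P_u}[rs_j]$, Bessel's inequality and (2) give (3). ∎

### B.2 An objective with a hidden path

Let $u_{-1}=u_0=0$ and $u_1=(1,\dots,1)$. Let $U=(u_2,\dots,u_{T+1})$ consist of independent uniform vectors in $\{\pm1\}^m$, and put $v_t=u_t/\sqrt m$. Write $x=(s,y)\in\mathbb R\times\mathbb R^m$.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define two bumps and a depth profile by
$$\varphi(y)=\psi(8-10\|y\|^2),\qquad\chi(y)=\psi(9-10\|y\|^2),\qquad D(s)=2\int_{-\infty}^s\psi(r+1)\,dr .$$
For $t=0,\dots,T$, put $\psi_t(s)=\psi(s-4t)$ and
$$\lambda_t(s)=\psi_t(s+2)-\psi_t(s-2),\qquad\mu_t(s)=\psi_t(s+3)-\psi_t(s-3),$$
$$p_t(s)=\tfrac12\big[v_t+(1-\psi_t(s))v_{t-1}+\psi_t(s)v_{t+1}\big].$$

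We use the following properties.

- $\lambda_t$ is supported in $I_t=[4t-2,4t+3]$, and $\mu_t=1$ on $I_t$.
- $\sum_t\lambda_t\le1$, with equality on $[-1,4T+2]$.
- $\mu_t$ is supported in $[4t-3,4t+4]$. Only consecutive intervals of this form meet, and $p_t=p_{t+1}$ on their intersection.

Hence the $p_t$ define a single path $p(s)$ on $[-3,4T+4]$. For a small absolute constant $\omega\le1/20$, let
$$G_t=-D(s)\lambda_t(s)\varphi(y-v_t)+\omega\mu_t(s)\chi(y-v_t)\big(\tfrac12\|y\|^2-\langle y,p_t(s)\rangle-4\big),$$
$$F=D(s)-s+\omega^2\sqrt{1+\|y\|^2}+\sum_{t=0}^TG_t .$$

**Lemma B.2.** Suppose that $\langle v_t,v_{t+1}\rangle\ge-0.01$ for all $t$. Then $F(-4,0)-\inf F\le CT$, and
$$\|\nabla F(s,y)\|\ge\omega^2/11\quad\text{whenever }\|y-v_T\|^2>0.8.$$

*Proof.* On the support of $\chi(\cdot-v_t)$ we have $\|y\|\le2$, so the last factor in $G_t$ lies in $[-6,0]$. Thus
$$F\ge D(s)\Big(1-\sum_t\lambda_t(s)\Big)-s-1\ge-4T-4,$$
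where we used $D(s)\ge2s$ for $s>4T+3$. Since $F(-4,0)=4+\omega^2$, the first claim follows.

The hypothesis gives $\|p_t(s)-v_t\|^2\le0.505$. The gradients of $\varphi(y-v_t)$ and $\chi(y-v_t)$ are nonpositive multiples of $y-v_t$. They vanish unless $\|y-v_t\|^2\ge0.7$, and in that case $\langle y-v_t,y-p_t(s)\rangle>0$. Both bumps have nonpositive coefficients in $G_t$. Therefore, with $p=p(s)$,
$$\langle\nabla_yF,y-p\rangle\ge\omega\sum_t\mu_t(s)\chi(y-v_t)\|y-p\|^2+\omega^2\frac{\langle y,y-p\rangle}{\sqrt{1+\|y\|^2}}.\tag{4}$$

Choose $\omega$ so small that the terms containing $\mu_t$ contribute at most $1/2$ to $|\partial_sF|$. Call $t$ *active* if $s\in I_t$ and $\|y-v_t\|^2\le0.8$. By assumption, $T$ is not active.

If $s\le-1$, then $\partial_sF\le-1/2$. If $s\ge0$ and no index is active, then $\partial_sF\ge1/2$. Otherwise $-1<s\le4T-1$, and one of three cases applies.

- If $\|y-p\|\le0.1$, then $\varphi(y-v_t)=1$ whenever $s\in I_t$. The terms containing $D$ cancel, and $\partial_sF\le-1/2$.
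- If $\|y-p\|>0.1$ and $s<0$, then $p=0$, and (4) gives $\|\nabla F\|\ge\omega^2/11$.
- If $\|y-p\|>0.1$ and some $t$ is active, then $\mu_t(s)\chi(y-v_t)=1$, and (4) gives $\|\nabla F\|\ge\omega/10-\omega^2\ge\omega^2$. ∎

### B.3 The client losses

An *entry* is a tuple $e=(w,b,z^-,z^+)$. It consists of a key $w\in\{\pm1\}^m$, a sign $b$, and two pointers $z^\pm\in\{\pm1\}^m$. A datum $Z=(Z_1,\dots,Z_T)$ consists of $T$ lists of $M$ entries.

A *null* list has independent uniform entries. To *plant* list $t$, replace a uniformly chosen entry of a null list by one with $w=u_t$ and $b=1$, whose pointers have independent coordinates with $\mathbb Ez^\pm=\beta u_{t\pm1}$. Let $Y_t$ be the forward pointer $z^+$ of this entry.

Given $U$, let $P^t$ be the law with independent lists of which exactly the first $t$ are planted. It depends only on $u_1,\dots,u_{t+1}$, and on $u_{t+1}$ only through $Y_t$. The clients receive i.i.d. data from $P^T$.

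For an entry $e$, put $v=w/\sqrt m$ and
$$\begin{aligned}\Phi_{t,e}={}&\beta b\Big[-D\lambda_t\varphi(y-v)+\omega\mu_t\chi(y-v)\big(\tfrac12\|y\|^2-\tfrac12\langle y,v\rangle-4\big)\Big]\\&-\frac{\omega}{2\sqrt m}\,\mu_t\chi(y-v)\big\langle y,(1-\psi_t)z^-+\psi_tz^+\big\rangle .\end{aligned}$$
A client with datum $Z$ has the loss
$$F_Z=\beta\Big(D(s)-s+\omega^2\sqrt{1+\|y\|^2}+G_0\Big)+\sum_{t=1}^T\sum_{e\in Z_t}\Phi_{t,e}.$$
The first term does not depend on $U$ or $Z$, and the second vanishes for $s\le1$. Let $\bar F$ be the average of the $n$ losses.

**Lemma B.3.** With probability at least $0.94$, all of the following hold.

1. Every client loss has gradient and Hessian bounded by $C$.
2. $\bar F(-4,0)-\inf\bar F\le C\beta T$.
3. $\|\nabla\bar F(s,y)\|\ge\omega^2\beta/22$ whenever $\|y-v_T\|^2>0.8$.

*Proof.* Consider the event that the hypothesis of Lemma B.2 holds and that any two normalized keys in the same list have inner product at most $0.01$. By Hoeffding's inequality, it fails with probability at most $(nTM^2+T)e^{-50am}\le0.01$. Condition on $U$, the planted positions and all keys, and assume this event.

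If $k$ normalized keys of one list, with average $\bar v$, are within squared distance $0.9$ of a common point, then
$$0.9\ge1-\|\bar v\|^2\ge0.99-1/k.$$
Thus $k\le11$, and every point lies in the supports of at most $22$ terms $\Phi_{t,e}$ of a client. Each term has gradient and Hessian bounded by $C$, because $\beta T\le1$. This proves item 1.

Under our conditioning, a null entry has $\mathbb E\Phi_{t,e}=0$ and a planted entry has $\mathbb E\Phi_{t,e}=\beta G_t$. So the losses are independent with mean $\beta F$, and they equal $\beta F$ outside $[1,4T+4]\times\{\|y\|\le2\}$.

For $x$ in this set and $\|w\|\le1$, consider $\langle\nabla\bar F(x)-\beta\nabla F(x),w\rangle$. It is an average of $n$ independent centered terms, each bounded by $C$ and $C$-Lipschitz in $(x,w)$. Its increments are therefore sub-Gaussian for the metric $Cn^{-1/2}\min\{1,\text{distance}\}$. The index set has $r$-nets of size $T(C/r)^{2d}$. Dudley's entropy bound (Vershynin, 2018, Theorem 8.1.3) gives
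$$\mathbb E\sup_x\|\nabla\bar F-\beta\nabla F\|\le\frac C{\sqrt n}\int_0^1\sqrt{\log T+2d\log(C/r)}\,dr\le CA=\frac{C\beta}{c_0\sqrt T}.$$

For large $T_0$, the supremum is at most $\omega^2\beta/22$ with probability at least $0.95$. Since $\bar F=\beta F$ for $\|y\|\ge2$, we then also have $|\bar F-\beta F|\le\beta$ everywhere. Lemma B.2 now gives items 2 and 3. ∎

### B.4 Two auxiliary lemmas

The first lemma shows that a fixed test cannot detect the later planted entries. For fixed $t\ge1$ and a function $g$ of a datum, define the seminorm
$$N_U(g)=\big\|\,\mathbb E_{P^T}[g\mid Y_t]-\mathbb E_{P^t}[g\mid Y_t]\,\big\|_{L^2}.$$
The law of $Y_t$ is the same under both measures, and $N_U$ vanishes on constants.

**Lemma B.4.** Fix $u_1,\dots,u_t$ and $g$. Averaging over the remaining vectors,
$$\mathbb E\,N_U(g)^2\le2T^2e^{-3am}\|g\|_\infty^2.$$

*Proof.* For $t\le l<T$, define
$$\Gamma(Z_{\le l},e)=\frac1M\sum_{k=1}^M\Big(\mathbb E_{P^0}[g\mid Z_{\le l},\ \text{entry $k$ of }Z_{l+1}\text{ is }e]-\mathbb E_{P^0}[g\mid Z_{\le l}]\Big).$$
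If $e$ is the planted entry of list $l+1$, then
$$\mathbb E_{P^{l+1}}[g\mid Y_t]-\mathbb E_{P^l}[g\mid Y_t]=\mathbb E[\Gamma(Z_{\le l},e)\mid Y_t].$$

Centered conditional expectations given independent entries are orthogonal. So for fixed $Z_{\le l}$ and uniform $e$, the second moments of the $M$ summands add up to at most $\|g\|_\infty^2$. Jensen's inequality gives $\mathbb E_e\Gamma^2\le\|g\|_\infty^2/M$.

Now replace $Y_l$, the backward pointer of $e$, and the sign of $e$ by independent uniform variables. The original joint law has density at most $2(1+\beta)^{2m}\le2e^{am}$ with respect to the new one. Under the new law, averaging over $u_{l+1}$ and $u_{l+2}$ makes $e$ uniform and independent of $Z_{\le l}$. Hence each difference above has mean square at most $2e^{-3am}\|g\|_\infty^2$. Sum over $l$ with the triangle inequality. ∎

The second lemma shows that a protocol cannot single out $u$ while learning little about its coordinates. It allows a stopping time that depends on $u$.

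**Lemma B.5.** Let $\Pi_u$, $u\in\{\pm1\}^m$, be mutually absolutely continuous laws of a finite transcript, with average $Q$. Let $\ell_k(u)$ be the likelihood ratio of $\Pi_u$ to $Q$ after $k$ steps, and suppose that $\ell_{k+1}\le e^4\ell_k$. Let $\sigma(u)$ be the first time that $\ell_k(u)\ge\Lambda$, or the final time if there is none.

There is an absolute constant $c_1>0$ with the following property. If $m$ is large and
$$\mathcal I:=\mathbb E_u\sum_j\mathrm{KL}_{\sigma(u)}(\Pi_u\|\Pi_{u^j})\le c_1m,$$
then, for uniform $u$ and a transcript from $\Pi_u$, the ratio $\ell(u)$ reaches $\Lambda$ with probability at most $0.1$.

*Proof.* Suppose that this probability exceeds $0.1$. Let $S_\theta=\{u:\max_k\ell_k(u)\ge\theta\}$. Write $|S_\theta|$ for its density in the cube, and put $V(\theta)=\mathbb E_Q|S_\theta|$ and $C_2=10e^4$. Changing measure at the first time that $\ell(u)$ reaches $\theta$ gives
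$$1/C_2\le\theta V(\theta)\le1\qquad(1<\theta\le\Lambda).$$

Fix a small $\nu>0$ and consider the levels $(1-\nu)^l\Lambda$. The product $\theta V(\theta)$ cannot grow by more than $C_2$ along them. Hence there is a level $\theta\in[\Lambda/C_2,\Lambda]$ such that $\theta'=(1-\nu)\theta$ satisfies $V(\theta')\le(1-\nu)^{-2}V(\theta)$.

Draw $u$ and $j$ uniformly, and independently draw a transcript from $Q$. We bound
$$\partial=\Pr(u\in S_\theta,\ u^j\notin S_\theta)$$
from both sides.

*Upper bound.* The event $u^j\in S_{\theta'}\setminus S_\theta$ has probability $V(\theta')-V(\theta)$. If $u\in S_\theta$ and $u^j\notin S_{\theta'}$, then the following event $\mathcal B$ occurs: $\ell(u)$ reaches $\theta$, and at the first such time $\ell(u^j)\le(1-\nu)\ell(u)$. This event is determined by time $\sigma(u)$. It satisfies
$$\nu\theta\,Q(\mathcal B)\le\nu\,\Pi_u(\mathcal B)\le\Pi_u(\mathcal B)-\Pi_{u^j}(\mathcal B)\le\mathrm{TV}_{\sigma(u)}(\Pi_u,\Pi_{u^j}).$$
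Averaging and using Pinsker's inequality, we obtain
$$\partial\le V(\theta)\big[(1-\nu)^{-2}-1+C_2\sqrt{c_1}/\nu\big].\tag{5}$$

*Lower bound.* Let $u'$ be another independent uniform vector. Each $\ell(u')$ is a nonnegative $Q$-martingale, and $\mathbb E_{u'}\ell_k(u')=1$ on every transcript. So, given the transcript up to the time that $\ell(u)$ first reaches $\theta$, the probability that $\ell(u')$ is at least $\theta$ then or later is at most $1/\theta$. By symmetry in $u$ and $u'$,
$$\mathbb E_Q|S_\theta|^2\le2V(\theta)/\theta.$$

The edge-isoperimetric inequality (Harper, 1964) states that $\Pr(u\in S,\,u^j\notin S)\ge|S|\log_2(1/|S|)/m$ for every subset $S$ of the cube. Apply it to $S_\theta$, and use Jensen's inequality under the law $Q$ weighted by $|S_\theta|/V(\theta)$. For large $m$,
$$\partial\ge\frac{V(\theta)}m\log_2\frac{V(\theta)}{\mathbb E_Q|S_\theta|^2}\ge\frac{V(\theta)}m\log_2\frac\theta2\ge aV(\theta).$$
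This contradicts (5) if $\nu$ and then $c_1$ are small enough. ∎

### B.5 The end of the path stays hidden

**Lemma B.6.** For data from $P^T$, the output $(\hat s,\hat y)$ of a $(2\varepsilon,0)$-LDP protocol satisfies $\Pr(\|\hat y-v_T\|^2\le0.8)\le0.4$.

*Proof.* Write $\Pi^t=\Pi_{P^t}$.

**Step 1) Choose a link on which little privacy is spent.** Define
$$\mathcal S_t^k=\sum_i\operatorname{Var}_{P^T}\Big(\mathbb E_{P^T}\big[q_i^k/P^Tq_i^k\mid Y_t\big]\Big),$$
a function of $U$ and the first $k$ symbols. Given $U$, the vectors $Y_t$ are independent. Therefore
$$\sum_t\mathcal S_t^k\le\sum_i\operatorname{Var}_{P^T}(q_i^k/P^Tq_i^k)\le Cn\varepsilon^2 .$$
Fix $t\in\{1,\dots,T-2\}$ such that $\mathbb E_U\mathbb E_{\Pi^T}\mathcal S_t^{\mathrm{end}}\le Cn\varepsilon^2/T$.

For each $z$, the process $q_i^k(z)/P^Tq_i^k$ is a likelihood ratio with respect to $\Pi^T$, and hence a martingale. By convexity, $\mathcal S_t^k$ is a $\Pi^T$-submartingale.

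Given $u_1,\dots,u_t$, regard $\Pi^t$ as a family indexed by $u=u_{t+1}$. Define $Q$, $\ell$, $\sigma=\sigma(u_{t+1})$ and $\mathcal I$ as in Lemma B.5. The conditional probability of the next symbol is $Pq_i^{k+1}/Pq_i^k$, which varies with $P$ by a factor of at most $e^4$. Thus $\ell_{k+1}\le e^4\ell_k$ and $\ell_\sigma\le e^4\Lambda$.

**Step 2) Later links are invisible up to time $\sigma$.** Let $Q_i$ be defined like $Q$, except that client $i$ draws its datum from $P^0$. Then $Q\le e^2Q_i$, and each $r_i^k(z)$ is a $Q_i$-martingale. For fixed $U$, the process $N_U(r_i^k)^2$ is therefore a $Q_i$-submartingale. Hence
$$\mathbb E_{\Pi^t}N_U(r_i^\sigma)^2\le e^6\Lambda\,\mathbb E_{Q_i}N_U(r_i^\sigma)^2\le e^6\Lambda\,\mathbb E_{Q_i}N_U(r_i^{\mathrm{end}})^2 .$$
The law $Q_i$ does not depend on $u_{t+1},\dots,u_{T+1}$. So we can apply Lemma B.4 to $r_i^{\mathrm{end}}-1$, which is bounded by $C\varepsilon$. This gives
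$$\mathbb E_U\mathbb E_{\Pi^t}N_U(r_i^\sigma)^2\le C\varepsilon^2T^2e^{-2am}.\tag{6}$$
We also have $|P^Tg-P^tg|\le N_U(g)$. By (2), Pinsker's inequality and $d\ge C\log n$,
$$\mathbb E_U\mathrm{TV}_\sigma(\Pi^t,\Pi^T)\le C\sqrt n\,Te^{-am}\le\frac1{10T}.\tag{7}$$

**Step 3) The chosen link is not learned.** Optional stopping, (7) and the bound $\mathcal S_t^k\le Cn\varepsilon^2$ give
$$\mathbb E_U\mathbb E_{\Pi^t}\mathcal S_t^\sigma\le\mathbb E_U\mathbb E_{\Pi^T}\mathcal S_t^{\mathrm{end}}+\frac{Cn\varepsilon^2}{10T}\le\frac{Cn\varepsilon^2}T.$$
By the triangle inequality and $P^Tr_i^\sigma\le e^2$,
$$\sum_i\operatorname{Var}_{P^t}\big(\mathbb E_{P^t}[r_i^\sigma\mid Y_t]\big)\le C\mathcal S_t^\sigma+2\sum_iN_U(r_i^\sigma)^2 .$$
Now (3) and (6) yield
$$\mathbb E\,\mathcal I\le C\beta^2n\varepsilon^2/T=Cc_0^2d.$$
For small $c_0$, Markov's inequality gives $\mathcal I\le c_1m$ with probability at least $0.9$ over $u_2,\dots,u_t$. By Lemma B.5, the ratio $\ell(u_{t+1})$ reaches $\Lambda$ with probability at most $0.2$ under $\Pi^t$.

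**Step 4) Conclude.** Under $\Pi^t$, the vector $u_T$ is independent of the transcript, because $t+1<T$. The inequality $\|\hat y-v_T\|^2\le0.8$ forces $\langle\hat y/\|\hat y\|,v_T\rangle\ge\sqrt{0.2}$. By Hoeffding's inequality, this has probability at most $e^{-m/10}\le0.1$.

Consider the event that $\ell(u_{t+1})$ reaches $\Lambda$ or $\|\hat y-v_T\|^2\le0.8$. Given $U$, it is determined by the transcript stopped at $\sigma$. Its probability is at most $0.3$ under $\Pi^t$, and by (7) at most $0.4$ under $\Pi^T$. ∎

### B.6 Proof of part (i)

Combine Lemmas B.3 and B.6 with the reduction in B.1. With probability at least $0.94-0.4-0.01>1/2$, the losses have the properties in Lemma B.3 and $\|\nabla\bar F(\hat x)\|\ge c\beta$.

It remains to rescale. Let $C_3$ bound the constants in Lemma B.3. Give a client with datum $Z$ the loss
$$f_i(x)=\kappa\,F_Z\Big((-4,0)+\frac{x-x^0}R\Big),\qquad\kappa=\frac{c_0\Delta}{8C_3\beta T},\qquad R^2=\frac{2C_3\kappa}H .$$
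A protocol for these losses is also a protocol for the unscaled ones. On the event of Lemma B.3, each $f_i$ is $H/2$-smooth, the initial gap is at most $\Delta$, and
$$\|\nabla f_i\|^2\le\frac{C_3^2\kappa^2}{R^2}=\frac{H\Delta}{16\,T^{3/2}A}.$$

Choose
$$T=\max\Big\{T_0,\ \Big\lceil\Big(\frac{H\Delta}{4\zeta^2A}\Big)^{2/3}\Big\rceil\Big\}.$$
Then $\|\nabla f_i\|\le\zeta/2$. Since $\zeta^2\ge H\Delta$ and $A\le c$, we also have $T\le A^{-2/3}$. All losses agree near $x^0$, so Assumption 2.1 holds for every $\zeta_0\ge0$. By averaging, some admissible realization satisfies
$$\mathbb E\|\nabla f(\hat x)\|\ge\frac{c\beta\kappa}R\ge c\sqrt{\frac{H\Delta\beta}T}\ge c\sqrt{H\Delta A}\;T^{-1/4}\ge c\,\mathcal R.\qquad∎$$

### B.7 Proof of part (ii)

This is the standard reduction to mean estimation. Translate so that $x^0=0$. Put $\zeta'=\min\{\zeta_0,\sqrt{L\Delta}/A\}$, and now let $\beta=c_0A$. Draw $u$ uniformly from $\{\pm1\}^d$. Give each client an independent $z_i\in\{\pm1\}^d$ with independent coordinates and mean $\beta u$, and set
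$$f_i(x)=\frac L2\|x\|^2-\frac{\zeta'}{2\sqrt d}\langle z_i,x\rangle .$$

The average $\bar z$ satisfies $\|\bar z-\beta u\|\le\beta\sqrt d/4$ except with probability $16/(n\beta^2)\le0.1$. On this event Assumption 2.1 holds.

By (3) in dimension $d$, we have $\sum_j\mathrm{KL}(\Pi_{P_u}\|\Pi_{P_{u^j}})\le Cc_0^2d$. For small $c_0$, Pinsker's inequality shows that the expected fraction of coordinates with $\hat x_ju_j\le0$ is at least $0.45$. So at least $d/4$ coordinates have this property with probability at least $1/4$.

Both events hold for the original protocol with probability at least $0.25-0.1-0.01>0.1$. In that case
$$\|\nabla f(\hat x)\|=\Big\|L\hat x-\frac{\zeta'\bar z}{2\sqrt d}\Big\|\ge\frac{\zeta'\beta}4-\frac{\zeta'\beta}8=\frac{c_0}8\min\{\zeta_0A,\sqrt{L\Delta}\}.$$
Averaging over the admissible realizations completes the proof. ∎
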